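# A Short Proof That Noise Makes Compositional Communication Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A language is compositional if each feature of an object is expressed by its own symbol of the message. Kuciński, Korbak, Kołodziej and Miłoś (2021) proved that in a signaling game over a noisy channel, the optimal one-to-one languages are exactly the compositional ones. In this paper, we derive their theorem, at full strength, by summing one inequality about two integers. The sum gives the lower bound on the loss, its value, and the equality case at once. For uniformly distributed objects, the same inequality also removes the assumption that the language is one-to-one.

## 1 Introduction

In a signaling game (Lewis, 1969), a sender describes an object and a receiver tries to recover its features. Over a perfect channel all one-to-one languages do equally well. Over a noisy channel they do not: one corrupted symbol costs a compositional language one feature, while it may cost another language several.

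Kuciński et al. (2021, Theorems 2 and 3) turned this observation into a characterization of optimal languages. Their proof is an exchange argument. It selects the largest distance at which compositionality fails, finds two misplaced objects, swaps their messages, and computes the change of loss. Finiteness then shows that optimal languages are compositional, and a separate calculation gives the optimal value.

In this paper, we replace these steps with a single summation. We subtract from each term of the loss a correction whose total is the same for all languages. After the correction, each term can be minimized on its own, and the condition for all terms to be minimal is the definition of compositionality. The proof makes no extremal choice, builds no second language, and uses no outside result.

## 2 Related work

Noise was proposed as a source of linguistic structure by Nowak and Krakauer (1999). The model and the main theorem considered here are due to Kuciński et al. (2021), whose proof is the only earlier one of the full statement that we know of.

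In information theory, a compositional language corresponds to uncoded transmission. Gastpar et al. (2003) determined when such transmission minimizes average distortion. Kostina and Verdú (2013) used hypothesis testing to show that it minimizes the probability of excess distortion for a fair binary source and a binary symmetric channel. Jose and Kulkarni (2017) derived converses from linear programming duality, including a tight one for the mean Hamming distortion of a uniform $q$-ary source over a $q$-ary symmetric channel. These results concern the optimal loss averaged over the source. The theorem below also bounds the loss of each object and identifies all minimizers, for any strictly increasing penalty.

The technique we use is classical. For a fixed object, the lower bound is an instance of the rearrangement inequality (Hardy et al., 1952, Theorem 368). Our correction is a dual potential for an assignment problem (Kantorovich, 1942; Kuhn, 1955), built by accumulating increments as is usual in one-dimensional optimal transport (see e.g. Galichon, 2016). Our contribution is to write down a potential for this game whose inequality is strict off the diagonal, so that it yields the whole theorem.

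## 3 Noisy channel method

Section 3.1 defines compositionality. Section 3.2 states the theorem and explains the idea of the proof, and Section 3.3 gives an extension. The proofs are in Appendix A.

### 3.1 Language and compositionality

Objects have $K$ features with $q\ge2$ values each, so they form a set $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_K$ with $|\mathcal F_i|=q$. A language is a map $\ell\colon\mathcal F\to\mathcal A^K$, where $\mathcal A$ is an alphabet of $q$ symbols. A one-to-one language is therefore a bijection.

Let $\rho$ be the Hamming distance, that is, the number of coordinates in which two vectors differ. Following the formal definition of Kuciński et al. (2021), we call $\ell$ *compositional* if
$$
\rho(\ell(f),\ell(g))=\rho(f,g)\qquad\text{for all }f,g\in\mathcal F .
$$
For example, a language that names the color of an object with its first symbol and the shape with its second is compositional. More generally, any choice of bijections $\mathcal F_i\to\mathcal A$ gives a compositional language. Up to the order of the positions there are no others (Lemma 1 in Appendix B).

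### 3.2 Compositionality and optimal loss

The channel corrupts each symbol independently with probability $\varepsilon$. A corrupted symbol becomes one of the other $q-1$ symbols, chosen uniformly. We write $s'$ for the output when $s$ is sent. Given a one-to-one language $\ell$ and an object $f$, the receiver guesses $f'=\ell^{-1}(\ell(f)')$, and the loss is
$$
J(\ell,f)=\mathbb E\big[H(\rho(f',f))\big],
$$
where $H\colon\{0,\dots,K\}\to\mathbb R$ is strictly increasing.

**Theorem 1** (Kuciński et al., 2021). *Let $0<\varepsilon<(q-1)/q$. A one-to-one language minimizes $J(\cdot,f)$ among one-to-one languages for every $f\in\mathcal F$ if and only if it is compositional.*

The idea of the proof is as follows. A message with $b$ wrong symbols arrives with some probability $p_b$. If it is decoded with $a$ wrong features, it contributes $p_bH(a)$ to the loss. Taken alone, every message would prefer $a=0$, but the number of messages decoded with $a$ wrong features is the same in every one-to-one language. We may therefore subtract any function $G(a)$ from each contribution without changing which languages are optimal. We choose $G$ so that $p_bH(a)-G(a)$ is smallest exactly at $a=b$; see Table 1.

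| | $a=0$ | $a=1$ | $a=2$ |
|---|---|---|---|
| $b=0$ | **0** | 3 | 10 |
| $b=1$ | 0 | **−3** | −2 |
| $b=2$ | 0 | −5 | **−6** |

*Table 1: The values of $16\,(p_bH(a)-G(a))$ for $K=q=2$, $\varepsilon=1/4$ and $H(a)=a$. Here $16p=(9,3,1)$ and $16G=(0,6,8)$. Each row has its only minimum on the diagonal.*

The quantifier over $f$ may be replaced by an average with full support, but not by a single object. For instance, take $\mathcal F=\mathcal A^3=\{0,1\}^3$, and let $\ell$ exchange $100$ with $010$ and fix all other words. It preserves distances from $000$, so it is optimal for that object. It is not compositional, since it maps the neighbors $100$ and $101$ to words at distance $3$.

### 3.3 Arbitrary senders and receivers

When objects are uniformly distributed, the restrictions on the two agents follow from optimality.

**Theorem 2.** *Let $0<\varepsilon<(q-1)/q$ and let $f$ be uniform on $\mathcal F$. Among all pairs of maps $\ell\colon\mathcal F\to\mathcal A^K$ and $d\colon\mathcal A^K\to\mathcal F$, the loss $\mathbb E[H(\rho(d(\ell(f)'),f))]$ is minimal if and only if $\ell$ is compositional and $d=\ell^{-1}$.*

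For linear $H$, or for $q=2$, the "if" part also follows from the coding results in Section 2.

## 4 Limitations of the method

**Message space.** As in the original theorem, there is one position per feature and one symbol per feature value. Larger message spaces allow error correction, which we do not treat.

**Distribution of objects.** Theorem 2 does not extend to all distributions. If one object carries almost all of the mass, a receiver that always guesses it beats every compositional protocol.

**Learning.** The results describe global minimizers. They do not say whether training finds them.

## 5 Conclusions

We proved the optimality theorem of Kuciński et al. (2021) by summing one inequality. The argument rests on two facts: messages become strictly less likely with their distance from the one sent, and Hamming spheres of equal radius have equal size. For uniform objects, the same facts force an optimal language to be one-to-one.

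## Appendix A: Optimality of compositional languages

In both $\mathcal F$ and $\mathcal A^K$, the number of points at distance $k$ from any given point is $n_k=\binom Kk(q-1)^k$. The channel outputs a given message at distance $k$ from its input with probability
$$
p_k=(1-\varepsilon)^{K-k}\Big(\frac{\varepsilon}{q-1}\Big)^k .
$$
The assumption $0<\varepsilon<(q-1)/q$ gives $p_0>p_1>\dots>p_K$. Put
$$
J^*=\sum_{k=0}^K n_kp_kH(k)=\mathbb E[H(B)],\qquad B\sim\mathrm{Binomial}(K,\varepsilon).
$$
We prove Theorem 1 in a sharper form.

**Theorem 3.** *Let $0<\varepsilon<(q-1)/q$. For every one-to-one $\ell$ and every $f\in\mathcal F$ we have $J(\ell,f)\ge J^*$, with equality if and only if $\rho(\ell(f),\ell(g))=\rho(f,g)$ for all $g\in\mathcal F$.*

Since compositional languages exist, it follows that the minimum is $J^*$ for each $f$, and that exactly the compositional languages attain it for all $f$. This is Theorem 1. It also follows that they are exactly the one-to-one minimizers of $\mathbb E_{f\sim\nu}[J(\ell,f)]$, for any distribution $\nu$ with full support.

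*Proof.* Pick numbers $c_1,\dots,c_K$ with $p_{k-1}>c_k>p_k$, and define
$$
G(a)=\sum_{k=1}^{a}c_k\,\big(H(k)-H(k-1)\big).
$$
Fix $b\in\{0,\dots,K\}$. As $a$ moves from $k-1$ to $k$, the quantity $p_bH(a)-G(a)$ changes by $(p_b-c_k)(H(k)-H(k-1))$. This is negative for $k\le b$ and positive for $k>b$. Hence, for all $a,b\in\{0,\dots,K\}$,
$$
p_bH(a)-G(a)\ \ge\ p_bH(b)-G(b),\qquad\text{with equality if and only if }a=b. \tag{1}
$$
Now take $a=\rho(f,g)$ and $b=\rho(\ell(f),\ell(g))$, so that $p_b=\mathbb P(f'=g)$, and sum (1) over $g\in\mathcal F$. Since $\ell$ is a bijection, each of $a$ and $b$ takes the value $k$ exactly $n_k$ times. The sum therefore reads
$$
J(\ell,f)-\sum_k n_kG(k)\ \ge\ J^*-\sum_k n_kG(k),
$$
with equality if and only if $a=b$ for every $g$. ∎

This completes the proof of the main theorem. The extension uses the same inequality.

*Proof of Theorem 2.* Sum (1) over all $(f,s)\in\mathcal F\times\mathcal A^K$, with $a=\rho(f,d(s))$ and $b=\rho(\ell(f),s)$. Summing $G(a)$ first over $f$, and $G(b)$ first over $s$, shows that both totals equal $q^K\sum_kn_kG(k)$. After cancelling them and dividing by $q^K$, we find that the loss is at least $J^*$, with equality if and only if
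$$
\rho(f,d(s))=\rho(\ell(f),s)\qquad\text{for all }f,s. \tag{2}
$$
A compositional $\ell$ with $d=\ell^{-1}$ satisfies (2), so the minimum is $J^*$. Conversely, (2) with $s=\ell(f)$ gives $d(\ell(f))=f$, so $\ell$ is a bijection and $d=\ell^{-1}$. Then (2) with $s=\ell(g)$ says that $\ell$ is compositional. ∎

## Appendix B: Form of compositional languages

This appendix is not used in the proofs above. It shows that the formal definition of compositionality agrees with the informal one, in which each feature controls its own position. The fact is classical and is usually attributed to A. A. Markov.

**Lemma 1.** *A language $\ell$ is compositional if and only if there are a permutation $\sigma$ of $\{1,\dots,K\}$ and bijections $\varphi_i\colon\mathcal F_i\to\mathcal A$ such that $\ell(f)_{\sigma(i)}=\varphi_i(f_i)$ for all $f$ and $i$.*

*Proof.* A language of this form preserves $\rho$. For the converse, identify $\mathcal A$ and each $\mathcal F_i$ with $\{0,\dots,q-1\}$. It suffices to turn a compositional $\ell$ into the identity by permuting message positions and renaming the symbols at each position. Both operations preserve compositionality.

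First rename symbols so that $\ell(0)=0$. Let $te_i$ be the word with $t$ at position $i$ and zeros elsewhere. The words $te_i$ with $t\neq0$ are those at distance $1$ from $0$, so $\ell$ permutes them. Two of them are at distance at most $1$ exactly when they have the same index $i$, so $\ell$ permutes the $K$ sets $\{te_i:t\ne0\}$. After permuting positions and renaming nonzero symbols, $\ell$ thus fixes every $te_i$.

Now $\rho(\ell(f),te_i)=\rho(f,te_i)$ for all $f$, $t$ and $i$. For any word $x$, the unique minimizer of $t\mapsto\rho(x,te_i)$ is $x_i$. Hence $\ell(f)=f$. ∎

Kuciński et al. (2021, Theorem 3) also note that compositional languages minimize a second loss,
$$
\Phi\big(\mathbb P(f'_1\ne f_1),\dots,\mathbb P(f'_K\ne f_K)\big),\qquad\text{where }\Phi\ge0\text{ and }\Phi(\varepsilon,\dots,\varepsilon)=0 .
$$
By Lemma 1, in a compositional language $f'_i\ne f_i$ holds exactly when position $\sigma(i)$ is corrupted. This has probability $\varepsilon$, so the second loss is zero, and hence minimal.
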